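# Which spectra can feedback produce? A Loewner equation for the coupling between continuous signals and point processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupling between $p$ continuous signals and $n$ point processes can be tested by comparing the spectrum of a whitened coupling matrix with the Marchenko–Pastur (MP) law. The justification of this test treats the signals as fixed, although signals such as field potentials depend on past events. We determine which spectra this feedback can generate under the null hypothesis.

Signals and intensities may be arbitrary predictable processes, with the intensities known. We assume that $p/n$ has a finite positive limit and that the initial spectrum converges without outliers. We also assume that the *information gain*, the normalized growth of the log-determinant of the signals' Gram matrix, stays bounded, and that each unit is expected to fire $\gg\log^2 n$ events per unit of gain.

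We show that the spectrum then follows a Loewner equation whose time is the information gain. Our main theorem gives a necessary and sufficient condition for a spectrum to be attainable with a given gain. It consists of one explicit inequality between logarithmic potentials for each quantile. In particular, any positive gain suffices to create a spurious outlier above an unchanged MP bulk. For ridge whitening, we obtain a test that is valid under every such feedback and has a sharp threshold.

## 1 Introduction

Recordings of large neural populations combine discrete events (spikes) with continuous signals, such as Local Field Potentials (LFP). Safavi, Logothetis and Besserve (2020) proposed to summarize their interplay by a matrix of stochastic integrals. For deterministic orthonormal signals and independent homogeneous Poisson processes, they proved that its spectrum follows the MP law. With equal rates and of order $n^2$ trials, they also proved that the largest eigenvalue converges to the upper end of the support. An eigenvalue beyond this point is then read as evidence of coupling.

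The LFP, however, is partly generated by the spikes, and in closed-loop experiments the stimulus is computed from them. Safavi et al. expected most of their results to extend to predictable signals and history-dependent intensities, and left this open. There is a specific obstacle. Their procedure whitens the signals using the whole recording. Under feedback, the whitening matrix is correlated with the noise that it normalizes, and the whitened matrix is no longer a martingale.

Several lines of work come close to this problem.

- Universality and intrinsic freeness locate the spectrum of a sum of independent matrices (Brailovskaya and van Handel, 2024; see Bandeira et al., 2026, for recent Gaussian bounds). The normalization there is deterministic.
- Self-normalized inequalities allow any feedback at the price of a log-determinant (de la Peña et al., 2009; Abbasi-Yadkori et al., 2011; Janz, 2026). Lattimore (2023) and Chen et al. (2026) study how far this price is necessary. These results concern a norm, not a spectral distribution.
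- Particular adaptive models have been solved. Random walk regressors lead to a non-MP law (Onatski and Wang, 2018), and adaptive selection among Gaussian vectors can produce outliers (Manikantan and Bhattacharjee, 2026).

To our knowledge, the set of all spectra that feedback can produce has not been described, even for Gaussian noise. We describe it under Assumptions 1 and 2 below. To each spectrum we attach a planar domain, through its complex logarithmic potential. We prove that, after a translation by the information gain, feedback can only shrink this domain. Conversely, every shrinking compatible with the rank of the matrix is realized by some predictable signal (Theorem 3). We then derive the consequences for significance assessment. Complete proofs are in the appendices.

## 2 Background

### 2.1 Counting process martingales and whitening

Let $N_1,\dots,N_n$ be counting processes without common jumps, with locally integrable predictable intensities $\lambda_k(t)>0$. The intensities may depend on the whole past, as in nonlinear Hawkes networks. The null hypothesis is that they are correctly specified, so that
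$$W_k(t)=\int_0^t\lambda_k^{-1/2}\,(dN_k-\lambda_k\,ds)$$
is a martingale. Let $\boldsymbol x(t)\in\mathbb C^p$ be predictable and locally square integrable. Given $\mathcal F_0$-measurable matrices $C_0$ and $V_0\succ0$, put
$$C_t=C_0+\int_0^t\boldsymbol x\,dW^\top,\qquad V_t=V_0+\int_0^t\boldsymbol x\boldsymbol x^*ds,\qquad Y_t=(nV_t)^{-1/2}C_t .$$
The initial values represent either a ridge penalty ($C_0=0$) or an earlier recording.

With trials placed end to end, $S_t=Y_tY_t^*$ is the whitened matrix of Safavi et al. We mostly use the $n\times n$ matrix $Q_t=Y_t^*Y_t$, which has the same nonzero eigenvalues. We write $\ell_1(t)\ge\dots\ge\ell_n(t)$ for its eigenvalues and $\mu_t$ for their empirical spectral distribution (ESD). The **information gain** is
$$\gamma_t=\frac1n\log\frac{\det V_t}{\det V_0},\qquad\text{so that}\qquad \dot\gamma_t=\frac1n\,\boldsymbol x^*V_t^{-1}\boldsymbol x .$$

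**Assumption 1.** For a constant $\epsilon\in(0,1]$, we have $\dot\gamma_t\le\epsilon^2\min_k\lambda_k(t)$ at all times.

Each unit is thus expected to fire at least $\epsilon^{-2}$ events per unit of gain.

**Assumption 2.** As $n\to\infty$, we have $p/n\to\alpha\in(0,\infty)$ and $\epsilon\log n\to0$. In probability, the ESD of $Q_0$ converges to a compactly supported deterministic measure $\mu_{\rm in}$, and $\ell_1(0)\to\max\operatorname{supp}\mu_{\rm in}$.

Since $Q_t$ has rank at most $p$, every limiting ESD has mass at least $q_0=\max(1-\alpha,0)$ at zero.

### 2.2 Random matrix theory and comb domains

Let $\mu$ be a compactly supported probability measure on $[0,\infty)$, and put
$$g_\mu(z)=\int\frac{\mu(dy)}{z-y},\qquad U_\mu(x)=x-\int\log|x-y|\,\mu(dy)\in(-\infty,\infty].$$
In our $n\times n$ normalization, the MP law $\mu_{MP}$ is determined by $z=1/g+\alpha/(1-g)$. Its support ends at $b=(1+\sqrt\alpha)^2$, where $g=1/(1+\sqrt\alpha)$.

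We call $x\ge0$ a $q$-quantile of $\mu$ if $\mu[0,x)\le q\le\mu[0,x]$. The **profile** of $\mu$ is
$$h_\mu(q)=\min\{U_\mu(x):x\text{ is a $q$-quantile of }\mu\},\qquad 0\le q\le1 .$$
To account for outliers, we define for $\ell\ge\max\operatorname{supp}\mu$
$$J(\mu,\ell)=\min_{x\ge\ell}U_\mu(x).$$
Thus $h_\mu(1)=J(\mu,\max\operatorname{supp}\mu)$. We write $J(Q_t)=J(\mu_t,\ell_1(t))$ and $h_{\rm in}=h_{\mu_{\rm in}}$. Since $\log x\le x/2$,
$$J(\mu,\ell)\ \ge\ \min_{x\ge\ell}(x-\log x)\ \ge\ \ell/2. \tag{1}$$

The profile describes the range of the complex potential
$$\Phi_\mu(z)=z-\int\log(y-z)\,\mu(dy),\qquad z\in\mathcal D=\mathbb C\setminus[0,\infty).$$
Maps of this kind are classical in the theory of comb domains (Eremenko and Yuditskii, 2012). Appendix B proves the version that we need. We say that $h_j$ *epi-converges* to $h$ if, for each $q$, $\liminf h_j(q_j)\ge h(q)$ for all sequences $q_j\to q$, and $\limsup h_j(q_j)\le h(q)$ for at least one.

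**Lemma 1.**

(a) $\Phi_\mu$ maps $\mathcal D$ conformally onto
$$\Omega_\mu=\mathbb C\setminus\{s\pm i\pi q:\ 0\le q\le1,\ s\ge h_\mu(q)\}.$$
In particular, $h_\mu$ is lower semicontinuous.

(b) If $h_\mu-\gamma=h_{\mu'}-\gamma'$ for constants $\gamma,\gamma'$, then $\mu=\mu'$ and $\gamma=\gamma'$.

(c) If $\mu_j\to\mu$ weakly, with uniformly bounded supports, then $h_{\mu_j}$ epi-converges to $h_\mu$. If also $\max\operatorname{supp}\mu_j\le\ell_j\to\ell$, then $J(\mu_j,\ell_j)\to J(\mu,\ell)$.

## 3 Evolution of the spectrum under feedback

We first control the top of the spectrum, in finite dimension and uniformly in time.

**Theorem 1.** Suppose that Assumption 1 holds and $\ell_1(0)\le L_0$. For every $\bar\gamma>0$ there are $c,c'>0$, depending only on $L_0$ and $\bar\gamma$, such that for all $\delta\in(0,1]$,
$$\mathbb P\Big(\exists t:\ \gamma_t\le\bar\gamma,\ \ J(Q_t)>J(Q_0)+\gamma_t+\delta\Big)\le c'n\exp\Big(-\frac{c\,\delta^2}{\epsilon+n^{-1/2}}\Big).$$

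*Sketch of the proof.* We invert the Laplace transform $\det(z-Q_t)^{-\theta}$ at a point of order $n\theta$. After division by $(\det V_t)^\theta$, the result is a supermartingale. ∎

For real signals and Brownian noise, the case $\theta=1/2$ is the method of mixtures, averaged over a sphere, and $J$ is familiar from spherical integrals (Guionnet and Maïda, 2005). Jumps lead us to take $\theta$ small, which is the high temperature regime of Mergny and Potters (2022).

The motion of the rest of the spectrum depends on where the current signal points. Let $\xi_t$ be the unit vector along $V_t^{-1/2}\boldsymbol x(t)$, chosen arbitrarily when $\boldsymbol x(t)=0$. Let $\nu_t$ be the spectral measure of $S_{t-}$ in the vector $\xi_t$, and put
$$\Psi_t=\Phi_{\mu_t}-\gamma_t,\qquad \psi_t(z)=\int\frac{z}{z-y}\,\nu_t(dy).$$

**Theorem 2.** Suppose that Assumptions 1 and 2 hold, and fix $\bar\gamma$. There is $L=L(\mu_{\rm in},\bar\gamma)$ such that, with probability tending to one, $\ell_1(t)\le L$ whenever $\gamma_t\le\bar\gamma$. Moreover,
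$$\Psi_t(z)=\Psi_0(z)-\int_0^t\psi_s(z)\,\Psi_s'(z)\,d\gamma_s+E_t(z), \tag{2}$$
where $E_t(z)\to0$ in probability, uniformly over $\{t:\gamma_t\le\bar\gamma\}$ and over compact subsets of $\mathcal D$.

*Sketch of the proof.* An event changes $Q_t$ by a matrix of rank at most two. We expand its effect on the log-determinant. ∎

**Remark 1.** In the variable $\zeta=\sqrt z$, which ranges over the upper half-plane, the characteristics of (2) solve
$$\frac{d\zeta}{d\gamma}=\frac14\int\Big(\frac1{\zeta-\sqrt y}+\frac1{\zeta+\sqrt y}\Big)\nu(dy). \tag{3}$$
This is the chordal Loewner equation, with half-plane capacity $\gamma/2$. Loewner chains driven by Dyson-type particle systems have been studied before (del Monaco et al., 2016; Healey and Menon, 2023). Here the signal selects the driving measure, and the chain determines the spectrum.

## 4 Spectra attainable by feedback

### 4.1 Mathematical formulation

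Our main result identifies all the constraints that a null spectrum must satisfy. We use the Lévy distance $d$ between measures.

**Theorem 3.** Fix initial data and a sequence $\epsilon$ satisfying Assumption 2. Let $\mu$ be a compactly supported probability measure on $[0,\infty)$ with $\mu\{0\}\ge q_0$. Let $\ell\ge\max\operatorname{supp}\mu$ and $\gamma\ge0$. Consider the condition
$$h_\mu(q)\le h_{\rm in}(q)+\gamma\quad\text{for all }q\in[0,1],\qquad J(\mu,\ell)\le h_{\rm in}(1)+\gamma. \tag{4}$$

(a) If (4) fails, there is $\delta>0$ such that, for all signals and counting processes satisfying Assumption 1,
$$\mathbb P\big(\exists t:\ d(\mu_t,\mu)\le\delta,\ \ \ell_1(t)\ge\ell-\delta,\ \ \gamma_t\le\gamma+\delta\big)\to0 .$$

(b) Suppose that (4) holds, and let the $N_k$ be independent Poisson processes of rate one. There are predictable signals satisfying Assumption 1, and finite stopping times $T_n$, such that, in probability,
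$$\mu_{T_n}\to\mu,\qquad \gamma_{T_n}\to\gamma,\qquad \max(\ell-\ell_1(T_n),0)\to0 .$$

*Sketch of the proof.* The first part of (4) says that $\Omega_\mu-\gamma\subset\Omega_{\mu_{\rm in}}$. It is necessary because $\Psi$ is constant along characteristics, and these can always be followed backwards. For the converse, we point the whitened signal along the singular vector at quantile $q$. This removes a small part of the domain near the boundary point at height $\pi q$. A finite sequence of such moves carves out an approximation of any admissible subdomain. ∎

The least gain needed to produce $\mu$ is therefore the least $\gamma\ge0$ with $h_\mu\le h_{\rm in}+\gamma$.

**Remark 2.** Different quantiles can be the binding ones. Take $\alpha=1$ and $\mu_{\rm in}=\mu_{MP}$, and multiply all eigenvalues by $c>0$. At a quantile $x\in[0,4]$, the potential changes by $(c-1)x-\log c$. Inflating the spectrum ($c>1$) thus costs exactly $4(c-1)-\log c$, which is set by the upper edge. Deflating it ($c<1$) costs exactly $-\log c$, which is set by the lower edge.

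### 4.2 Application to significance assessment

We first consider a recording that begins with a baseline having the classical null spectrum, and continues in closed loop.

**Corollary 1 (spurious coupling).** Suppose that Assumptions 1 and 2 hold with $\mu_{\rm in}=\mu_{MP}$.

(a) If $\gamma_{T_n}\to0$ in probability, then $\mu_{T_n}\to\mu_{MP}$ and $\ell_1(T_n)\to b$ in probability.

(b) For every $\ell>b$, there are predictable signals and independent homogeneous Poisson processes such that, in probability,
$$\mu_{T_n}\to\mu_{MP},\qquad \ell_1(T_n)\to\ell,\qquad \gamma_{T_n}\to\int_b^\ell\big(1-g_{\mu_{MP}}(x)\big)\,dx .$$
No smaller gain achieves the first two limits.

In (b) the signals have no influence on the events. Yet the spectrum shows an MP bulk and a detached eigenvalue, the usual signature of low rank coupling. Ridge whitening provides a remedy.

**Corollary 2 (a sharp test).** Suppose that Assumptions 1 and 2 hold with $C_0=0$. Then (4) reduces to the single inequality $J(\mu,\ell)\le1+\gamma$. For fixed $\delta\in(0,1]$ and $\bar\gamma$, the rule
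$$\text{reject if}\quad J(Q_t)>1+\gamma_t+\delta\quad\text{at some time with }\gamma_t\le\bar\gamma \tag{5}$$
has level tending to zero under every feedback. Every triple with $\mu\{0\}\ge q_0$ and $J(\mu,\ell)\le1+\gamma$ occurs under the null hypothesis, in the sense of Theorem 3(b). The largest value of $\ell_1$ attainable with gain $\gamma$ is the root $\ell\ge1$ of
$$\ell-1-\log\ell=\gamma .$$

Finally, the original test remains valid when the whitening matrix is asymptotically deterministic.

**Corollary 3 (MP law under feedback).** Let $p/n\to\alpha\in(0,\infty)$. Let $T_n$ be finite stopping times, and put $A=\int_0^{T_n}\boldsymbol x\boldsymbol x^*dt$ and $C=\int_0^{T_n}\boldsymbol x\,dW^\top$. Suppose that there are deterministic matrices $\Sigma\succ0$ such that

- $\|\Sigma^{-1/2}A\Sigma^{-1/2}-I\|\to0$ in probability;
- $\boldsymbol x^*\Sigma^{-1}\boldsymbol x\le n\epsilon^2\min_k\lambda_k$ at all times, with $\epsilon\log n\to0$.

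Then the ESD of $n^{-1}C^*A^{-1}C$ converges to $\mu_{MP}$, and its largest eigenvalue to $b$, in probability.

**Remark 3.** Consider $K$ trials of fixed length $T$, with uniformly bounded signals and intensities bounded away from zero. For deterministic orthonormal signals, Corollary 3 needs only $K\gg\log^2n$, however the units interact. For i.i.d. trials with feedback and $\mathbb E\int_0^T\boldsymbol x\boldsymbol x^*dt=TI$, it applies when $K\gg n\log n$, by the matrix Chernoff inequality (Tropp, 2012).

## 5 Discussion

**Insights for data analysis.** Under feedback, a spectrum should be judged together with the information gain, which is computed from the signals alone. Rule (5) does this, and it loses no first-order power in the classical setting. Indeed, suppose that $A$ concentrates around $\Sigma$, and that the unregularized matrix has an MP bulk and an outlier at $\ell>b$. Take $V_0=\sqrt\alpha\,\Sigma$. The computation in Appendix A.7 shows that $J(Q_{T_n})-1-\gamma_{T_n}$ has a positive limit, so (5) rejects for small $\delta$.

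**Limits and extensions.** We take the intensities as known, and do not treat the effect of estimating them. The signals in Theorem 3(b) are worst cases, not physiological models. That statement bounds $\ell_1$ only from below, although the corollaries identify its limit in the extremal cases. Our limits are of first order and do not address Tracy–Widom fluctuations. We do not claim that the condition $\epsilon\log n\to0$ is optimal.

## Conclusion

Under Assumptions 1 and 2, feedback moves the spectrum of a whitened coupling matrix by a Loewner flow. The attainable spectra are exactly those that respect the rank and whose profile exceeds the initial one by at most the information gain. This shows how the MP test can fail for predictable signals, and gives a sharp replacement under ridge whitening.

## Appendix A. Proofs of the main results

### A.1 Dynamics of $Q_t$

All quantities below are evaluated at $t-$. Put $v=Y^*\xi$ and $\epsilon_k^2=\dot\gamma/\lambda_k\le\epsilon^2$. An event of unit $k$ adds $\epsilon_k\xi e_k^*$ to $Y$, and so adds
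$$\Delta_k=\epsilon_k(ve_k^*+e_kv^*)+\epsilon_k^2e_ke_k^*$$
to $Q$. Between events,
$$\dot Q=-\sum_k\lambda_k\epsilon_k(ve_k^*+e_kv^*)-n\dot\gamma\,vv^*.$$
Hence, for smooth $F$, the process $F(Q_t)$ is a local martingale plus the time integral of
$$\sum_k\lambda_k\big[F(Q+\Delta_k)-F(Q)-\epsilon_k\,dF(ve_k^*+e_kv^*)\big]-n\dot\gamma\,dF(vv^*). \tag{6}$$

Write
$$G=(z-Q)^{-1},\qquad g=n^{-1}\operatorname{tr}G,\qquad a_k=e_k^*Gv,\qquad \tilde a_k=v^*Ge_k,\qquad \chi=v^*Gv.$$
Then $\psi=1+\chi$. The rank two determinant formula gives
$$r_k:=\frac{\det(z-Q-\Delta_k)}{\det(z-Q)}=(1-\epsilon_ka_k)(1-\epsilon_k\tilde a_k)-\epsilon_k^2G_{kk}\psi . \tag{7}$$

### A.2 Proof of Theorem 1

Let $\eta\in(0,1]$, $1\le\beta\le\sqrt n$ and $\theta=(1+\eta)\beta/n\le1$. The function $\Pi(z)=\det(z-Q)^{-\theta}$ is the Laplace transform of
$$\kappa(s)=\frac{s^{n\theta-1}}{\Gamma(n\theta)}\,\mathbb E\exp\Big(s\sum_iw_i\ell_i\Big),\qquad w\sim\operatorname{Dirichlet}(\theta,\dots,\theta).$$
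This function is positive and nondecreasing in $s$. We put $Z(Q)=\kappa(\beta)$, which is a smooth function of $Q$.

**Lemma 2.** We have
$$\beta\big[J(Q)-\eta\log(\ell_1+2)\big]-\log(12n)\le\log Z\le\beta J(Q)+\log(\ell_1+2).$$

*Proof.* Define $J_\eta$ by $e^{\beta J_\eta}=\min_{z>\ell_1}e^{\beta z}\Pi(z)$. The minimizer satisfies $(1+\eta)g(z)=1$, so it is at most $\ell_1+2$. At this point, and at the minimizer defining $J$, Jensen's inequality gives
$$0\le n^{-1}\log\det(z-Q)\le\log(\ell_1+2).$$
Hence $0\le J-J_\eta\le\eta\log(\ell_1+2)$. Since $\kappa$ is nondecreasing, $\Pi(z)\ge Ze^{-\beta z}/z$. This proves the upper bound.

For the lower bound, take $z=\ell_1+\rho$ with $\rho>0$. Then $f_\rho(s)=e^{-zs}\kappa(s)/\Pi(z)$ is the density of $X_\rho=\sum_i\zeta_i/(z-\ell_i)$, where the $\zeta_i$ are independent Gamma$(\theta)$ variables. Let $F(\rho)=\mathbb P(X_\rho\le\beta)$. Because $\rho X_\rho$ increases with $\rho$, we have $F'(\rho)\le\beta f_\rho(\beta)/\rho$.

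Markov's inequality gives $F(8)\ge3/4$. For $\rho_0=8^{-1/\theta}/\beta$,
$$F(\rho_0)\le\mathbb P(\zeta_1\le\beta\rho_0)\le\frac1{8\,\Gamma(1+\theta)}\le\frac14.$$
Since $\beta\log(8/\rho_0)\le6n$, some $\rho\in[\rho_0,8]$ has $f_\rho(\beta)\ge1/(12n)$. For this $\rho$,
$$Z=e^{\beta z}\Pi(z)f_\rho(\beta)\ge e^{\beta J_\eta}/(12n).\qquad∎$$

**Lemma 3.** There is an absolute constant $c_0>0$ with the following property. If $L\ge1$, $\ell_1\le L$ and $L^2(\epsilon+n^{-1/2})\beta\le c_0\eta$, then the drift (6) of $Z$ is at most $n\theta\dot\gamma Z$.

*Proof.* **Step 1: a positive functional.** Consider functions $F(z)=F(\infty)+\int_0^\infty e^{-zs}f(s)\,ds$. Let $\langle F\rangle$ be the inverse Laplace transform of $\Pi F$ at $\beta$:
$$\langle F\rangle=F(\infty)Z+\int_0^\beta f(s)\kappa(\beta-s)\,ds .$$
Write $F\ll F_1$ if $|F(\infty)|\le F_1(\infty)$ and $|f|\le f_1$ on $[0,\beta]$. This relation is preserved by sums and products, and implies $|\langle F\rangle|\le\langle F_1\rangle$.

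Differentiating $\Pi F$ gives $\beta\langle F\rangle=n\theta\langle gF\rangle+\langle-F'\rangle$. The function $-F'$ is the transform of $sf(s)$. Therefore
$$0\ll F\quad\Longrightarrow\quad n\theta\langle gF\rangle\le\beta\langle F\rangle . \tag{8}$$
In particular, $\langle g^j\rangle\le Z$ for all $j\ge0$.

Let $m(z)=\xi^*(z-S)^{-1}\xi$. The inverse transforms of $m$, $G_{kk}$ and $\chi$ are
$$\omega(s)=\xi^*e^{sS}\xi,\qquad \omega_k(s)=(e^{sQ})_{kk},\qquad \xi^*Se^{sS}\xi.$$
Chebyshev's association inequality gives $\omega(s)\omega(s')\le\omega(s+s')$, and likewise for $\omega_k$. Together with the Cauchy–Schwarz inequality, this yields
$$m^2\ll\beta m,\qquad G_{kk}^2\ll\beta G_{kk},\qquad \chi\ll Lm,\qquad a_k,\tilde a_k\ll L(G_{kk}+m). \tag{9}$$
For $y\ge0$ we have $e^{sy}\le2ye^{sy}+e^{s/2}$. Also $1/z\ll g$. Hence $m\ll2\chi+\sum_{j\ge0}2^{-j}g^{j+1}$, and
$$\langle m\rangle\le2\langle\chi\rangle+2Z. \tag{10}$$

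**Step 2: the main term.** We have $Z(Q+\Delta_k)=\langle r_k^{-\theta}\rangle$ and $dZ(M)=\theta\langle\operatorname{tr}GM\rangle$. Write $r_k=1-A_k-B_k$, with $B_k=\epsilon_k^2G_{kk}\psi$. Expand $(1-w)^{-\theta}=\sum_lb_lw^l$, where $b_0=1$ and $0\le b_l\le\theta$ for $l\ge1$. Then
$$r_k^{-\theta}=1+\theta\epsilon_k(a_k+\tilde a_k)+\theta B_k+R_k+R'_k,$$
where
$$R_k=\sum_{l\ge2}b_l\big[(A_k+B_k)^l-A_k^l\big],\qquad R'_k=\sum_{i+j\ge2}b_ib_j\,\epsilon_k^{i+j}a_k^i\tilde a_k^j .$$
These series converge uniformly for large $|z|$, so they can be inverted term by term.

The term linear in $\epsilon_k$ cancels in (6). By (8), the drift without the two remainders is
$$n\theta\dot\gamma\big(\langle g\psi\rangle-\langle\chi\rangle\big)\le\beta\dot\gamma\big(Z-\eta\langle\chi\rangle\big). \tag{11}$$

**Step 3: the remainder $R_k$.** Put $P=G_{kk}(1+m)$ and $\sigma=L\epsilon\beta\le1/12$. By (9),
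$$(G_{kk}+m)P\ll3\beta P,\qquad P^2\ll3\beta^2P.$$
We have the majorants
$$A_k\ll\hat A=2L\epsilon(G_{kk}+m)+L^2\epsilon^2(G_{kk}+m)^2,\qquad B_k\ll\hat B=L\epsilon_k^2P.$$
They satisfy $(\hat A+\hat B)P\ll(6\sigma+12\sigma^2)P\ll7\sigma P$. Thus
$$(A_k+B_k)^l-A_k^l\ll l\,\hat B(\hat A+\hat B)^{l-1}\ll l\,(7\sigma)^{l-1}L\epsilon_k^2P.$$
We sum over $l$ and $k$, using $\lambda_k\epsilon_k^2=\dot\gamma$ and then (8):
$$\sum_k\lambda_k|\langle R_k\rangle|=O(\sigma L)\,n\theta\dot\gamma\,\langle g(1+m)\rangle=O(L^2\epsilon\beta)\,\beta\dot\gamma\,(Z+\langle m\rangle).$$

**Step 4: the remainder $R'_k$.** The inverse transforms of $a_k$ and $\tilde a_k$ both have modulus $|e_k^*e^{sQ}v|$. If $l\ge2$ and $s_1+\dots+s_l=s$, then
$$\sum_k\prod_{i=1}^l|e_k^*e^{s_iQ}v|\le\prod_{i=1}^l\|e^{s_iQ}v\|\le L^{l/2}\,\omega(2s)^{1/2}.$$
Moreover, $\omega(2s)\le\omega(s)\operatorname{tr}e^{sQ}$. The right side is therefore at most $L^l\sqrt n\,\big(\omega(s)+n^{-1}\operatorname{tr}e^{sQ}\big)$.

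The convolution runs over a simplex of volume at most $\beta^{l-1}$, and $\lambda_k\epsilon_k^l\le\dot\gamma\epsilon^{l-2}$. Hence
$$\sum_k\lambda_k|\langle R'_k\rangle|\le\theta\dot\gamma\sqrt n\sum_{l\ge2}(l+1)\epsilon^{l-2}\beta^{l-1}L^l\,\langle m+g\rangle=O(L^2\beta n^{-1/2})\,\beta\dot\gamma\,(Z+\langle m\rangle).$$

By (10), the two remainders total at most $\eta\beta\dot\gamma(Z+\langle\chi\rangle)$ when $c_0$ is small. Adding (11) gives the bound $(1+\eta)\beta\dot\gamma Z=n\theta\dot\gamma Z$. ∎

**End of the proof of Theorem 1.** Let $\tau$ be the first time at which $J(Q_t)>J(Q_0)+\gamma_t+\delta$ or $\gamma_t>\bar\gamma$. We have $J(Q_0)\le L_0+1$. By (1), $\ell_1\le L:=2(L_0+\bar\gamma+2)$ before $\tau$. A jump changes $\|Y\|$ by at most one, so $\ell_1(\tau)\le4L$. Choose
$$\eta=\frac{\delta}{2(\bar\gamma+\log(4L+2))},\qquad \beta=\frac{c_0\eta}{L^2(\epsilon+n^{-1/2})}.$$
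If $\beta<1$, the claim is trivial for suitable $c,c'$.

Otherwise, Lemma 3 shows that $e^{-n\theta\gamma_t}Z(Q_t)/Z(Q_0)$, stopped at $\tau$, is a nonnegative supermartingale started at one. On the event of the theorem, Lemma 2 shows that its value at $\tau$ is at least $e^{\beta\delta/2}/(12n(L+2))$. The maximal inequality for nonnegative supermartingales concludes the proof. (For other time-uniform uses of this inequality, see Whitehouse et al., 2023.) ∎

### A.3 Proof of Theorem 2

The bound on $\ell_1$ follows from Theorem 1 and (1). Stop the process when this bound fails or $\gamma_t$ exceeds $\bar\gamma$. Fix $z\in\mathcal D$ and apply (6) to $F(Q)=n^{-1}\log\det(Q-z)$.

Here $\|G\|$, $\|v\|$ and $\sum_k(|a_k|^2+|\tilde a_k|^2)$ are $O(1)$. By (7),
$$\log r_k=-\epsilon_k(a_k+\tilde a_k)-\epsilon_k^2G_{kk}\psi+O\big(\epsilon_k^2(|a_k|^2+|\tilde a_k|^2+\epsilon)\big).$$
The drift of $F$ is therefore
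$$\dot\gamma\,\big[\chi-g\psi+O(\epsilon+1/n)\big]=\dot\gamma\,\big[\psi(1-g)-1+O(\epsilon+1/n)\big].$$
Its jumps are $O(\epsilon_k/n)$, so its martingale part has predictable variation $O(\bar\gamma/n)$.

Since $\Psi=z-F-\gamma$ and $\Psi'=1-g$, Doob's inequality proves (2) at $z$. All the terms are analytic and locally bounded in $z$, so the convergence is locally uniform. ∎

### A.4 Limit paths

Call a sequence of realizations, indexed by infinitely many $n$, *regular* if the following hold along it while $\gamma_t\le\bar\gamma$:

- the convergences in Assumption 2;
- $\ell_1\le L$ and $E\to0$;
- $\sup_t\,(J(Q_t)-J(Q_0)-\gamma_t)\to0$.

By Theorems 1 and 2, any sequence of events whose probabilities do not tend to zero contains a regular sequence.

Take a regular sequence and times $t_n$ with $\gamma_{t_n}\to\gamma$, and use $u=\gamma_t$ as the time variable. By (2), the maps $u\mapsto\Psi$ are uniformly Lipschitz up to $o(1)$, locally in $z$. Along a subsequence, the ESDs thus converge uniformly to a continuous path $(\mu^u)_{0\le u\le\gamma}$ of measures on $[0,L]$. The measures $\nu(dy)\,du$ converge to a limit $\nu^u(dy)\,du$.

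We call $(\mu^u,\nu^u)$ a *limit path*. It satisfies $\mu^0=\mu_{\rm in}$ and $\mu^u\{0\}\ge q_0$. With $\Psi^u=\Phi_{\mu^u}-u$, we have for almost every $u$
$$\partial_u\Psi^u=-\psi^u\,\partial_z\Psi^u,\qquad \psi^u(z)=\int\frac z{z-y}\,\nu^u(dy). \tag{12}$$
All limit paths with the same $L$ share a modulus of continuity.

By (12), $\Psi^u$ is constant along any solution of $\dot z=\psi^u(z)$ in $\mathcal D$. The right side of (3) has negative imaginary part and modulus at most $1/(2\operatorname{Im}\zeta)$. Every solution can therefore be continued backwards to $u=0$ within $\mathcal D$. It follows that $\Psi^u(\mathcal D)\subset\Psi^0(\mathcal D)$. By Lemma 1(a), this means
$$h_{\mu^u}-u\le h_{\rm in}. \tag{13}$$

### A.5 Proof of Theorem 3(a)

Let $\mathcal A$ be the set of triples $(\mu',\ell',\gamma')$ that satisfy (4), with $\ell'\ge\max\operatorname{supp}\mu'$ and $0\le\gamma'\le\gamma+1$. It is compact, by (1) and Lemma 1(c).

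Condition (4) is preserved when $\gamma'$ increases or $\ell'$ decreases. So if (4) fails for $(\mu,\ell,\gamma)$, there is $\delta\in(0,1)$ such that no triple in $\mathcal A$ satisfies
$$d(\mu',\mu)\le\delta,\qquad \ell'\ge\ell-\delta,\qquad \gamma'\le\gamma+\delta.$$

Suppose that the probability in (a) does not tend to zero. Then there is a regular sequence along which $(\mu_{t_n},\ell_1(t_n),\gamma_{t_n})$ converges to a triple satisfying these three inequalities. This triple lies in $\mathcal A$, by (13), regularity and the continuity of $J$. This is a contradiction. ∎

### A.6 Proof of Theorem 3(b)

**Step 1: an obstacle.** Fix a continuous function $\varphi:[0,1]\to\mathbb R$ with $\varphi\le h_{\rm in}$. Let
$$\mathcal K=\{(\mu,\gamma):\ \gamma\ge0,\ \ \mu\{0\}\ge q_0,\ \ \varphi\le h_\mu-\gamma\le h_{\rm in}\}.$$
In Steps 1–4, $(\mu,\gamma)$ denotes a general state, not the target. The set $\mathcal K$ contains $(\mu_{\rm in},0)$.

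For $(\mu,\gamma)\in\mathcal K$, we have $U_\mu\ge\gamma+\min\varphi$ on $[0,\infty)$. Since $\int_0^1U_\mu\,dx\le3/2+\log2<3$, it follows, using also (1), that
$$\gamma\le\gamma^\dagger:=3-\min\varphi,\qquad \max\operatorname{supp}\mu\le2\big(h_{\rm in}(1)+\gamma^\dagger\big). \tag{14}$$
By Lemma 1(c), $\mathcal K$ is compact. We put $\bar\gamma=\gamma^\dagger+2$ and take $L$ as in Theorem 2, enlarged to cover (14). Neighborhoods are taken among pairs whose measure is supported in $[0,L]$.

Let $\mathcal T\subset\mathcal K$ be the set of pairs with $h_\mu-\gamma=\varphi$ on $(q_0,1]$. For such a pair, lower semicontinuity gives the same equality at $q_0$. The atom at zero gives $h_\mu=\infty$ on $[0,q_0)$. By Lemma 1(b), $\mathcal T$ contains at most one point.

**Step 2: a move that respects the obstacle.**

**Lemma 4.** For each $(\mu,\gamma)\in\mathcal K\setminus\mathcal T$, there are a closed neighborhood $\mathcal N$ and numbers $q\in(q_0,1)$, $\tau\in(0,1)$ with the following property. Suppose that a limit path has $(\mu^{u_0},u_0)\in\mathcal N\cap\mathcal K$, and that $\nu^u$ is carried by the $q$-quantiles of $\mu^u$ for almost every $u\in[u_0,u_0+\tau]$. Then $(\mu^{u_0+\tau},u_0+\tau)\in\mathcal K$.

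*Proof.* The set $\{h_\mu-\gamma>\varphi\}$ is relatively open and meets $(q_0,1]$. It therefore contains some $q\in(q_0,1)$ for which $\mu$ has a unique $q$-quantile $x$. Then $U_\mu(x)-\gamma>\varphi(q)$. Put
$$\mathcal E=\big\{w:\ \operatorname{Re}w<\varphi\big(\min(|\operatorname{Im}w|/\pi,1)\big)\big\}.$$
By Lemma 1(a), the inequality $h_{\mu'}-\gamma'\ge\varphi$ is equivalent to $\mathcal E\subset\Omega_{\mu'}-\gamma'$.

Suppose that $\mu_j\to\mu$, and that $z_j\to x$ within $\mathcal D$. Then $\liminf\operatorname{Re}\Phi_{\mu_j}(z_j)\ge U_\mu(x)$. If $x$ is an atom of $\mu$, this lower bound is infinite. If it is not, then $|\operatorname{Im}\Phi_{\mu_j}(z_j)|\to\pi q$. In either case, there are $r>0$ and a closed neighborhood $\mathcal N$ such that
$$\Phi_{\mu'}(z)-\gamma'\notin\mathcal E\qquad\text{for }(\mu',\gamma')\in\mathcal N,\ \ z\in\mathcal D,\ \ |z-x|<4r. \tag{15}$$
Shrink $\mathcal N$, and choose $\tau\le r/(1+L/r)$ so small that all $q$-quantiles stay within $r$ of $x$ for a time $\tau$, along every limit path started in $\mathcal N$. This is possible because the quantile $x$ is unique and limit paths are equicontinuous.

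Let $w\in\mathcal E$. Then $w=\Psi^{u_0}(z)$ for some $z\in\mathcal D$, and $|z-x|\ge4r$ by (15). Follow the solution of $\dot z=\psi^u(z)$ forwards from this point.

On $\{|z-x|\ge2r\}$, the field is Lipschitz and bounded by $1+L/r$. The solution therefore stays at distance at least $3r$ from $x$ for a time $\tau$. On the same set, the field is real on the real axis, and it vanishes at the origin if the origin belongs to the set. By uniqueness of solutions, the solution cannot enter $[0,\infty)$.

Hence $w\in\Psi^{u_0+\tau}(\mathcal D)$, and the lower constraint in $\mathcal K$ is preserved. The other constraints hold for every limit path, by Appendix A.4. ∎

**Step 3: realizing a move.** Divide time into intervals of length $\Delta=\epsilon^2n^{-3}$. At the start $s$ of an interval, choose measurably a unit eigenvector $\xi$ of $S_s$ for its $j$-th largest eigenvalue, where $j=\lceil(1-q)n\rceil$. For large $n$ we have $j\le\min(p,n)$, because $q>q_0$. Set
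$$\boldsymbol x(t)=\sqrt n\,\epsilon\,V_s^{1/2}\xi\qquad\text{for }t\in(s,s+\Delta].$$
This signal is predictable and satisfies Assumption 1. Each interval adds $n^{-1}\log(1+n\epsilon^2\Delta)$ to the gain, so a bounded gain takes time $O(\epsilon^{-2})$.

The probability that some interval contains two events is $O(n^2\Delta\epsilon^{-2})=o(1)$. We add the absence of such an interval to the definition of regularity. Then, uniformly over the intervals,
$$\|Q_t-Q_s\|=o(1),\qquad \|v_t-Y_s^*\xi\|=o(1).$$
Consequently $\psi_t(z)=z/(z-\ell_j(s))+o(1)$. In any limit path, $\nu^u$ is thus carried by the $q$-quantiles of $\mu^u$, for almost every $u$ during the move.

**Step 4: reaching the obstacle.** Let $\mathcal O$ be an open set containing $\mathcal T$. Cover the compact set $\mathcal K\setminus\mathcal O$ by the interiors of finitely many neighborhoods $\mathcal N_i$ from Lemma 4. We may take them inside $\{\gamma\le\gamma^\dagger+1\}$. Let $q_i,\tau_i$ be their parameters, and repeat the following procedure.

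1. If $(\mu_t,\gamma_t)\in\mathcal O$, stop.
2. Otherwise, if it lies in the interior of some $\mathcal N_i$, take the first such $i$. Run Step 3 with $q_i$ until the gain has increased by $\tau_i$.
3. Otherwise, stop and declare failure.

The number of rounds is bounded independently of $n$.

Suppose that the probability of failure does not tend to zero. Then there is a regular sequence of failing realizations that all use the same list of moves and converge to a limit path. This path starts in $\mathcal K$. By Lemma 4 and induction, it is in $\mathcal K$ after every move.

The final limit state therefore lies in the open set $\mathcal O\cup\bigcup_i\operatorname{int}\mathcal N_i$. For large $n$, so do the final states of the failing realizations, which is a contradiction.

The procedure thus stops in $\mathcal O$ with probability tending to one. This is impossible for $\mathcal O=\emptyset$, so $\mathcal T$ is a single point. Letting $\mathcal O$ shrink slowly with $n$, we obtain signals for which $(\mu_{T_n},\gamma_{T_n})$ converges to that point in probability.

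**Step 5: choosing the obstacles.** Now let $(\mu,\ell,\gamma)$ be the target. We may replace $\gamma$ by $\gamma+\delta$ and let $\delta\to0$ slowly with $n$. So we may assume that there is a number $A$ with
$$J(\mu,\ell)-\gamma<A<h_{\rm in}(1).$$
Put $h=h_\mu-\gamma\le h_{\rm in}$, and define
$$\varphi_j(q)=\max\Big\{\inf_{q'}\big[h(q')+j|q-q'|\big],\ \ A-M_j(1-q)\Big\}.$$
Since $h_{\rm in}$ is lower semicontinuous and bounded below, we can choose $M_j\ge j^2$ so large that $\varphi_j\le h_{\rm in}$. Let $(\mu_j,\gamma_j)$ be the point reached in Step 4 with the obstacle $\varphi_j$. Then $h_{\mu_j}-\gamma_j$ equals $\varphi_j$ on $[q_0,1]$ and is infinite on $[0,q_0)$.

These functions epi-converge to $h$. For the lower bound, the infimal convolutions are continuous and increase to $h$. For the upper bound, use the constant sequence when $q<1$, and the sequence $1-j^{-3/2}$ when $q=1$. On $[0,q_0)$, the function $h$ is itself infinite.

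The bounds (14) are uniform in $j$, because $\varphi_j\ge\min h$. Parts (b) and (c) of Lemma 1 now give $(\mu_j,\gamma_j)\to(\mu,\gamma)$.

Let $\ell'$ be any limit point of $\max\operatorname{supp}\mu_j$. Since $h_{\mu_j}(1)\ge A+\gamma_j$, we have
$$J(\mu,\ell')\ge A+\gamma>J(\mu,\ell),$$
and hence $\ell'>\ell$. Finally, convergence of the ESD to $\mu_j$ forces $\ell_1\ge\max\operatorname{supp}\mu_j-o(1)$. Letting $j\to\infty$ slowly with $n$ completes the proof. ∎

### A.7 Proofs of the corollaries

**Corollary 1.** On $[b,\infty)$ we have $U'_{\mu_{MP}}=1-g_{\mu_{MP}}>0$. Thus $J(\mu_{MP},\ell)=U_{\mu_{MP}}(\ell)$, which is strictly increasing in $\ell\ge b$.

In (a), equation (2) gives the limit of the ESD. Theorem 1 then bounds $\ell_1$ above by $b+o(1)$, and the ESD bounds it below.

For (b), take $\mu=\mu_{MP}$. Condition (4) becomes $U_{\mu_{MP}}(\ell)-U_{\mu_{MP}}(b)\le\gamma$. Theorem 3 gives the construction and the minimality of the gain. When equality holds, Theorem 1 gives the matching upper bound on $\ell_1$. ∎

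**Corollary 2.** Here $\mu_{\rm in}=\delta_0$. Its profile is infinite on $[0,1)$, and $h_{\rm in}(1)=\min_x(x-\log x)=1$. Since $h_\mu(1)\le J(\mu,\ell)$, condition (4) reduces as stated. Theorem 1 controls the level of (5), and Theorem 3(b) gives attainability. For $\ell\ge1$, (1) gives $J(\mu,\ell)\ge\ell-\log\ell$, with equality for $\mu=\delta_0$. This proves the last claim. ∎

**Corollary 3.** We may assume that $\Sigma=I$ and that $\boldsymbol x=0$ after $T_n$. Let $Q^\rho_t$ be the process with $C_0=0$ and $V_0=\rho I$. It satisfies Assumption 1 with $\epsilon/\sqrt\rho$, and its final gain tends to $-\alpha\log(1-w)$, where $w=1/(1+\rho)$.

Theorem 2 with $\rho=1$ gives a constant $L_1$ such that $\sup_t\|C_t\|^2\le L_1n$ with probability tending to one. Pass to a sequence that is regular for all rational $\rho>0$ and for $\rho=\sqrt\alpha$. Let $(\mu,\ell)$ be a limit point of the ESD and the largest eigenvalue of $n^{-1}C^*A^{-1}C$.

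The spectrum of $Q^\rho_{T_n}$ is asymptotically that of this matrix multiplied by $w$. Theorem 1 therefore gives
$$\min_{x\ge\ell}\Big\{wx-\int\log(x-y)\,\mu(dy)\Big\}\le1+\log w-\alpha\log(1-w). \tag{16}$$

For $\rho\ge4L_1$, all the measures in a limit path of $Q^\rho$ are supported in $[0,1/4]$. Equation (12) then extends to real $x>1/4$:
$$\partial_u(U_{\mu^u}-u)=-\psi^u\,U'_{\mu^u}.$$
On this half-line, $U_{\mu^u}$ is strictly convex and has its minimizer in $[1,5/4]$. The right side vanishes at the minimizer. So the minimum of $U_{\mu^u}-u$ is constant in $u$, and equals its initial value $1$.

Thus (16) is an equality for all small $w$, by continuity. Differentiating in $w$ shows that the minimizer is $x(w)=1/w+\alpha/(1-w)$, and it satisfies $g_\mu(x(w))=w$. This identifies $\mu=\mu_{MP}$.

For $\mu_{MP}$, the expression in braces at $x(w)$ equals the right side of (16) for all $w\le1/(1+\sqrt\alpha)$, since both have derivative $x(w)$. Take $w=1/(1+\sqrt\alpha)$, that is, $\rho=\sqrt\alpha$. Then $x(w)=b$, and the expression in braces is strictly increasing on $[b,\infty)$. Hence (16) fails for $\ell>b$, and we conclude that $\ell=b$. ∎

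## Appendix B. Proof of Lemma 1

**(a)** For $z=x+iv$ with $v>0$,
$$\operatorname{Im}\Phi_\mu(z)=v+\int\arg(y-x+iv)\,\mu(dy).$$
This is strictly increasing in $x$, from $v$ to $v+\pi$. For $c>0$, the level set $\{\operatorname{Im}\Phi_\mu=c\}$ is therefore a graph $x=X(v)$ over $\max(c-\pi,0)<v<c$.

Since $\operatorname{Im}\Phi_\mu'>0$, the real part of $\Phi_\mu$ is strictly decreasing in $v$ along this graph. It tends to $-\infty$ as $v\uparrow c$. If $c>\pi$, it tends to $+\infty$ at the other end. If $c=\pi q\le\pi$, it increases to a limit $\tilde h(q)$ as $v\downarrow0$.

On the negative axis, $\Phi_\mu$ is real and increases from $-\infty$ to $U_\mu(0)=h_\mu(0)$. By symmetry about the real axis, $\Phi_\mu$ is injective on $\mathcal D$. It remains to show that $\tilde h=h_\mu$ on $(0,1]$.

For $c=\pi q$ and small $v$, the displayed formula gives $-1<X(v)<\max\operatorname{supp}\mu+2$. It also shows that any cluster point $x$ of $X(v)$, as $v\downarrow0$, is a $q$-quantile. By lower semicontinuity, $\tilde h(q)\ge U_\mu(x)\ge h_\mu(q)$.

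Conversely, let $x$ be a $q$-quantile with $U_\mu(x)<\infty$. It is not an atom, so $\Phi_\mu(x+iv)\to U_\mu(x)+i\pi q$ as $v\downarrow0$. The points $x+iv$ leave every compact subset of $\mathcal D$. Their limit under $\Phi_\mu$ is therefore outside $\Phi_\mu(\mathcal D)$, and $U_\mu(x)\ge\tilde h(q)$.

**(b)** The map $(\Phi_\mu-\gamma)^{-1}\circ(\Phi_{\mu'}-\gamma')$ is an automorphism of $\mathcal D$ that maps the negative axis increasingly onto itself. Passing to $\sqrt z$ shows that it is a dilation. Since $\Phi_\mu(z)=z-\log(-z)+o(1)$ as $z\to-\infty$, the dilation is the identity and $\gamma=\gamma'$. Hence $\Phi_\mu=\Phi_{\mu'}$, and $\mu=\mu'$.

**(c)** The univalent maps $\Phi_{\mu_j}$ converge locally uniformly to the univalent map $\Phi_\mu$. The Carathéodory kernel theorem (Pommerenke, 1992, Theorem 1.8) then gives two statements:

- each point of $\Omega_\mu$ has a neighborhood contained in $\Omega_{\mu_j}$ for all large $j$;
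- each point of $\partial\Omega_\mu$ is a limit of points of $\partial\Omega_{\mu_j}$.

By (a), these are the two conditions of epi-convergence.

Finally, $U_\mu'\le1$ on $(\ell,\infty)$, and $U_\mu'\ge0$ on $[\ell+1,\infty)$. For $\delta\in(0,1)$, restricting the minimum that defines $J$ to $[\ell+\delta,\ell+2]$ therefore changes it by at most $\delta$. On this interval the potentials converge uniformly, which proves the continuity of $J$. ∎
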